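# Submodular Contagion at Scale: Near-Linear Time Influence Estimation up to a Small Change in the Odds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how quickly the influence of a seed set can be estimated in the general threshold model, where adoption rules are accessed through an oracle and cascades need not arise from random live edges. Consider arbitrary submodular rules on a directed network with $n$ nodes and $m$ edges. We give a randomized algorithm that runs in time $\tilde O(m/(\eta\epsilon^2))$ and returns a $(1\pm\epsilon)$-estimate of the influence after all adoption odds are multiplied by a common factor in $[1,1+\eta]$. With the odds unchanged, the time is $\tilde O(m\sqrt n/\epsilon^2)$ for all submodular rules. It is $\tilde O(m/\epsilon^2)$ for decreasing cascades, for triggering models, and for subadditive rules on acyclic networks. In the same oracle model, complex contagion is provably harder. Allowing any one non-subadditive rule alongside the submodular ones forces $\tilde\Omega(m^{3/2})$ queries, and allowing all monotone rules forces $\tilde\Omega(m^2)$.

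## 1. INTRODUCTION

A model of social contagion specifies how likely a person is to adopt a behavior, given the set of neighbors who already have. In the independent cascade model each neighbor makes a separate attempt. Richer models allow repeated exposure to tire a person or to reinforce a message. When several contacts together achieve more than the sum of their separate effects, the contagion is *complex* [4]. The general threshold model of Kempe, Kleinberg, and Tardos [8] covers all of these behaviors, and its submodular case is the standard general setting for influence maximization [13].

**The cost of a prediction.** Lucier, Oren, and Singer [11] asked whether the expected size of a cascade can be estimated at scale, and proposed feasibility of this task as a test of the model itself. They showed that simulations activating $\tilde O(n/\epsilon^2)$ nodes in total suffice. However, each activated node must examine its outgoing edges. Their implementation for independent cascades generates up to $\tilde O(m^{3/2}/\epsilon^2)$ records. For general rules the same approach can take quadratic time even on a sparse network. This leads to our question.

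*Which models of contagion can be evaluated in about the time needed to read the network?*

**Main Results.** We assume oracle access to the rules, where changing one element of a rule's argument and reading the new value costs one step.

- For every submodular model on every directed network, time $\tilde O(m/(\eta\epsilon^2))$ suffices to find a factor $\lambda\in[1,1+\eta]$ and a $(1\pm\epsilon)$-estimate of the influence with all adoption odds multiplied by $\lambda$ (Theorem 7). This perturbation leaves probabilities 0 and 1 unchanged.
- With no perturbation, every submodular model can be handled in time $\tilde O(m\sqrt n/\epsilon^2)$, or in time $\tilde O(mD/\epsilon^3)$ given a bound $D\ge1$ on the mean activation time (Theorem 9).
- With no perturbation and no bound on activation times, time $\tilde O(m/\epsilon^2)$ suffices for decreasing cascades, triggering models, and subadditive rules on acyclic networks (Theorem 11).
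- Arbitrary monotone rules require $\tilde\Omega(m^2)$ queries. Submodular rules together with any one non-subadditive rule require $\tilde\Omega(m^{3/2})$ (Theorems 12 and 13). Both bounds hold on sparse acyclic networks, even if the odds may change by a factor $1+1/\log_2 n$.

Thus, on acyclic networks and among families that contain the submodular rules, subadditivity is exactly the condition for near-linear time estimation.

The algorithms process rarely activated nodes first and replicate only those parts of a simulation. We bound their variance through a *gluing inequality*: if the seeds reach each member of a set with probability $\delta$, then they inherit roughly a $\delta$ share of the influence of the whole set. Our algorithms are sequential, and we have not optimized logarithmic factors.

### 1.1 Related work

The bound of $\tilde O(n/\epsilon^2)$ simulated activations in [11] was sharpened by logarithmic factors in [14]. It holds for any cascade model, by the stopping rule of Dagum et al. [5], and gives time $\tilde O(n^2/\epsilon^2)$. We know of no better earlier worst-case bound for general submodular rules, even on sparse networks. Sadeh, Cohen, and Kaplan [15] and Spaeh et al. [18] reduce the number of simulations needed for maximization. Their errors are measured against the influence of the best seeds, whereas ours are relative to the influence of the given seeds. Reverse sampling [3] has recently led to near-linear time maximization [17, 21], but it depends on live edges.

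Our sampler is a form of RESTART splitting [20], whose moments are analyzed in general by Dean and Dupuis [6]. The closest network algorithm is that of Feng, Fu, and Guo [7], who approximate two-terminal reliability with independent edges in time $\tilde O(nm/\epsilon^2)$. They too restart searches from saved states and resolve nodes in decreasing order of probability. They also handle exponentially small probabilities, which we do not need.

Our gluing inequalities are approximate, directed relatives of an inequality that Kozma and Nitzan [10] conjectured for undirected percolation and that has since been proved (see [2]). We use the reflected thresholds of Mossel and Roch [13], sprinkling [1], and dependent rounding [19]. The lower bounds draw on hidden-set constructions [12] and on the idea, found in Schoenebeck and Tao [16], of amplifying a small synergy into a logic gate.

## 2. PRELIMINARIES

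Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and at most $m$ edges, where $m\ge n$. Let $S\ne\emptyset$ be the seed set, and put $L=\lceil4\ln n\rceil\ge3$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and "with high probability" means with probability at least $1-1/n$.

**The general threshold model.** The *rule* of a node $v$ is a monotone function $f_v$ from sets of its in-neighbors to $[0,1]$, with $f_v(\emptyset)=0$. We extend it to subsets of $V$ by ignoring other nodes. A *model* $f$ assigns a rule to each node. Thresholds $\theta_v$ are independent and uniform on $(0,1)$, and the cascade is
$$S_0=S,\qquad S_{t+1}=S_t\cup\{v:\theta_v\le f_v(S_t)\}.$$
Write $R_\theta(B)$ for the final set from seeds $B$, and define
$$\sigma_u(B)=\mathbb P[u\in R_\theta(B)],\qquad q_u=\sigma_u(S),\qquad h_f(B)=\sum_u\sigma_u(B).$$
Our goal is to estimate $h_f(S)$.

Call $W$ *closed* for $\theta$ if $\theta_v>f_v(W)$ for all $v\notin W$. Then $R_\theta(B)$ is the least closed superset of $B$. It grows when seeds are added, rules are raised, or thresholds are lowered. Conditional on $R_\theta(S)=R$, the thresholds of the nodes $v\notin R$ are independent and uniform on $(f_v(R),1)$.

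**Families of rules.** A rule is

- *subadditive* if $f_v(X\cup Y)\le f_v(X)+f_v(Y)$ for all $X,Y$;
- *submodular* if $f_v(X\cup Y)+f_v(X\cap Y)\le f_v(X)+f_v(Y)$ for all $X,Y$;
- *non-reinforcing* if $1-f_v(X\cup Y)\ge(1-f_v(X))(1-f_v(Y))$ for all $X,Y$;
- *triggering* if $f_v(X)=\mathbb P[X\cap\mathcal T_v\ne\emptyset]$ for some random set $\mathcal T_v$.

Each of the last three properties implies the first. Decreasing cascades [9] are non-reinforcing, and linear threshold rules are triggering [8]. The rule $\min(|X|,2)/2$ on three neighbors is submodular but belongs to neither of these two families.

**Changing the odds.** For $\lambda\ge1$, let $f^{[\lambda]}$ be the model with rules $\lambda f_v/(1-f_v+\lambda f_v)$. This multiplies the odds $f_v/(1-f_v)$ by $\lambda$, and $f\le f^{[\lambda]}\le\lambda f$. The transformation is increasing and concave, so it preserves submodularity.

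**The query model.** The graph is given by adjacency lists. For each $v$, a server holds a set of in-neighbors, initially empty. A query inserts or deletes one element and returns the new value of $f_v$. When $f_v$ is an explicit function of a weighted sum, for example, this requires only updating the sum. Queries, arithmetic operations, and uniform random draws take unit time.

## 3. SAMPLING METHODS

Suppose the seeds activate a random subset of a few hubs, each with $\Theta(n)$ followers. With probability about $1/n$, some follower adopts and sets off a cascade of size $\Theta(n)$. This event carries a constant share of the influence, so direct simulation needs $\Omega(n)$ runs. Nearly every run activates few nodes, yet a typical run examines $\Theta(n)$ edges.

The waste comes from processing the same hubs in every run. We will instead process each node a constant number of times in expectation, however common or rare it is. All rules in this section are subadditive.

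### 3.1 Exploring rare nodes first

Fix *levels* $\ell:V\to\{0,\dots,L\}$ with $\ell=0$ on $S$, and let $A_i=\{v:\ell(v)\le i\}$. One should think of $2^{-\ell(v)}$ as a guess for $q_v$.

We reveal a cascade one *task* at a time. When a node $x$ becomes active, or at the start if $x\in S$, it receives a task count$(x)$ and a task test$(x,v)$ for each out-neighbor $v$. These tasks have level $\ell(x)$. Each step executes a pending task of the highest level, with ties broken by a fixed stack order.

For inactive $v$, let $X_v$ be the set of $x$ for which test$(x,v)$ has been executed. Executing test$(x,v)$ activates $v$ if $\theta_v\le f_v(X_v\cup\{x\})$. Count tasks and tests of active nodes activate nothing. When no task remains, the active set is $R_\theta(S)$.

A *history* $z$ records the outcomes so far. We consider only histories whose probability $P(z)$ is positive. The *depth* $d(z)$ is the level of the next task, or $-1$ if there is none. Given $z$, the thresholds are independent and uniform on intervals, and the interval of an inactive $v$ is $(f_v(X_v),1)$. So a test of an inactive node succeeds with probability
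$$p(z)=\frac{f_v(X_v\cup\{x\})-f_v(X_v)}{1-f_v(X_v)}.$$
For other tasks put $p(z)=0$. Let $z^+$ and $z^-$ be the histories after success and failure. The depth can rise only when a test activates a node $v$ with $\ell(v)>d(z)$, and then $d(z^+)=\ell(v)$.

The next lemma uses the reflection of Mossel and Roch [13] to bound the future of an unfinished cascade.

**LEMMA 1.** *Suppose $u$ is inactive at $z$, and $A$ contains every node with a pending task. Then*
$$\mathbb P[u\in R_\theta(S\cup A)\mid z]\le\mathbb P[u\in R_{1-\theta}(A)\mid z].$$

PROOF. Let $Y$ be the active set at $z$. Put $\theta^*_v=\theta_v$ for $v\in Y$, and $\theta^*_v=f_v(X_v)+1-\theta_v$ otherwise. Given $z$, the vectors $\theta^*$ and $\theta$ have the same law.

Let $R'=R_{1-\theta}(A)$. For $v\notin Y\cup R'$,
$$\theta_v^*>f_v(X_v)+f_v(R')\ge f_v(X_v\cup R')=f_v(Y\cup R').$$
The equality holds because every in-neighbor of $v$ in $Y\setminus X_v$ has a pending task, and so lies in $A\subseteq R'$. Hence $Y\cup R'$ is closed for $\theta^*$ and contains $R_{\theta^*}(S\cup A)$. Since $u\notin Y$, the claim follows. □

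Averaging over final histories, for an arbitrary seed set, gives the following.

**COROLLARY 2.** *For subadditive rules, $\sigma_u(A\cup B)\le\sigma_u(A)+\sigma_u(B)$ for all $A,B$.*

### 3.2 Splitting a simulation

Whenever a test could raise the depth, we launch side simulations in which it succeeds. Each has a *rank*, and stops when the depth falls below that rank. Below, round$(y)$ is an independent random integer in $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$.

```
ALGORITHM Split(z, r): continue history z with rank r
1 while d(z) ≥ r do
2     if the next task is count(u), add 2^(-ℓ(u)) to Z_u
3     if the next task is test(x,v) then
4         for r' = d(z)+1, ..., ℓ(v) do
5             make round(p(z)·2^(r'-d(z)-1)) independent calls Split(z+, r')
6     replace z by z+ with probability p(z), and by z- otherwise
```

A *run* sets all $Z_u=0$ and calls Split on the initial history with rank 0. A *step* is one iteration of the while loop in any call.

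A run takes $O(n)$ time for initialization and $O(L)$ time per step. To achieve this, keep one stack of nodes per level, represent a node's pending tasks by a pointer into its adjacency list, and undo each call's changes when it returns. A step needs at most one insertion query and one matching deletion. Every call makes at least one step, which pays for launching it.

**LEMMA 3.** *A run makes $2^{d(y)}P(y)$ steps at each non-final history $y$ in expectation. Consequently $\mathbb E[Z_u]=q_u$, and the expected number of steps is $\sum_x(1+\mathrm{outdeg}(x))\,2^{\ell(x)}q_x$.*

PROOF. For $y$ extending $z$, let $\mu(z,y)$ be the least depth on the path from $z$ to $y$, including both ends. We claim that Split$(z,r)$ and its recursive calls make
$$P(y\mid z)\,2^{d(y)-\mu(z,y)}\,\mathbf 1[\mu(z,y)\ge r]$$
steps at $y$ in expectation. We use induction on the length of the path. The claim is clear if $y=z$ or $d(z)<r$.

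Otherwise let $z'$ follow $z$ on the path, and put $i=d(z)$ and $j=\mu(z',y)$. The continuation in line 6 contributes $P(y\mid z)2^{d(y)-j}\mathbf 1[j\ge r]$. If $j\le i$, the calls in line 5 contribute nothing, and the claim follows. If $j>i$, then $z'=z^+$ and those calls contribute
$$P(y\mid z)\,2^{d(y)-j}\sum_{r'=i+1}^{j}2^{r'-i-1}=P(y\mid z)\,2^{d(y)}\,(2^{-i}-2^{-j}).\tag{1}$$
The total is $P(y\mid z)2^{d(y)-i}$, as claimed.

The initial history has depth 0, which gives the first assertion. The others follow because an ordinary exploration executes each task of $x$ with probability $q_x$, always at depth $\ell(x)$. □

Let $\varphi(x)=x\ln(e/x)$, with $\varphi(0)=0$. This function increases on $[0,1]$.

**LEMMA 4.** *For every node $u$,*
$$\mathbb E[Z_u^2]\le 2^{-\ell(u)}q_u+2q_u\sum_{i<\ell(u)}2^{-i}\,\varphi(\sigma_u(A_i)).$$

PROOF. We may assume $q_u>0$. Let $M(z)=\mathbb P[u\in R_\theta(S)\mid z]$. Let $\mathcal E_z$ be the event that an ordinary exploration visits $z$, later executes count$(u)$, and has depth greater than $d(z)$ at every step after $z$ up to and including that one.

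*Counting pairs.* The steps of a run form a tree. The successors of a step are the first steps of the calls it launches and the next step of its own call. Expand $Z_u^2$ over ordered pairs of count$(u)$ steps. Equal pairs contribute $2^{-\ell(u)}q_u$ in expectation. Since count$(u)$ occurs at most once along a history, two distinct such steps lie in different successor subtrees of their last common ancestor.

Consider a step at $z$. Let $g(z)$ be the expected contribution to $Z_u$ of the calls launched in this step. Let $H$ be the expected contribution of the step's whole subtree, given its history and rank. By (1),
$$g(z)\le2^{-d(z)}\,\mathbb P[\mathcal E_z\mid z].$$
The calls and the continuation are independent, and $B=\mathrm{round}(y)$ satisfies $\mathbb E[B(B-1)]\le y^2$. So the pairs separating at this step contribute at most $g^2+2g(H-g)\le2gH$ in expectation.

The expected sum of $H$ over all steps at $z$ equals the expected contribution to $Z_u$ from histories extending $z$. By Lemma 3 this is at most $P(z)M(z)$. Therefore
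$$\mathbb E[Z_u^2]\le2^{-\ell(u)}q_u+2\sum_i2^{-i}\sum_{z:\,d(z)=i}\mathbb P[\mathcal E_z]\,M(z).\tag{2}$$

*Bounding one level.* Fix $i$. The events $\mathcal E_z$ with $d(z)=i$ are disjoint, and each implies $u\in R_\theta(S)$. Such an event is possible only if $i<\ell(u)$ and $u$ is inactive at $z$. In that case Lemma 1 gives
$$M(z)\le\Psi(z):=\mathbb P[u\in R_{1-\theta}(A_i)\mid z].$$
Let $\mathbb Q$ be the law of the exploration $(z_t)$ conditioned on $u\in R_\theta(S)$. The inner sum in (2) is then at most $q_u\,\mathbb E_{\mathbb Q}[\max_t\Psi(z_t)]$.

Under $\mathbb P$, the process $\Psi(z_t)$ is a martingale starting at $\sigma_u(A_i)$. The laws of $\theta$ given $z^+$ and $z^-$ differ in a single threshold, which is lower given $z^+$. Hence $M(z^+)\ge M(z^-)$, while $\Psi(z^+)\le\Psi(z^-)$. The first inequality says that $\mathbb Q$ moves to $z^+$ with at least the probability that $\mathbb P$ does. By the second, $\Psi(z_t)$ is a supermartingale under $\mathbb Q$. It takes values in $[0,1]$, so the maximal inequality gives
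$$\mathbb E_{\mathbb Q}[\max_t\Psi(z_t)]\le\int_0^1\min\{1,\sigma_u(A_i)/s\}\,ds=\varphi(\sigma_u(A_i)).\qquad\square$$

### 3.3 The algorithm

Lemma 4 is useful when $\sigma_u(A_i)$ is not much larger than $2^iq_u$. We require this only in a relaxed form, which compares each model with a slightly stronger one.

A *schedule* is a sequence of subadditive models $f^1\ge\dots\ge f^L$, each evaluable with one query to $f$. Write $\sigma^k_u$ and $q^k_u$ for the probabilities under $f^k$, and set $q^0_u=1$. For $\Gamma\ge1$, call the schedule *$\Gamma$-glued* if
$$\sigma^k_u(\{a:q_a^k\ge\delta\})\le\frac{\Gamma}{\delta}\,(q_u^{k-1}+2^{-L})\quad\text{for all }k\ge1,\ u\in V,\ \delta>0.\tag{3}$$
This is automatic when $k=1$ or $\delta>1$.

Like the estimator of [11], our algorithm lowers a guess until the samples confirm it. Here the guess is a vector with one entry per node.

```
ALGORITHM SplitEst: estimate influence along a schedule
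Input: a Γ-glued schedule, the bound Γ, seed set S, precision ε
1 α ← ε/(64L);  b_v ← 1 for all v
2 for k = 1, ..., L do
3     ℓ(v) ← 0 for v in S, and otherwise the least i ≥ 0 with 2^(i+1)·b_v ≥ 1
4     perform Θ(log n) batches of N = Θ(Γ·L^4/α²) runs under f^k;
      a batch that exceeds 40mN steps is stopped and reports zeros
5     q̂_u ← the median over batches of the batch mean of Z_u
6     if Σ q̂_u ≥ (Σ b_u)/16, return k and ĥ = Σ q̂_u
7     b ← b/2 + q̂
```

**PROPOSITION 5.** *For $\epsilon\in(0,1)$, SplitEst takes time $\tilde O(m\Gamma/\epsilon^2)$. With high probability it returns $k$ and $\hat h$ such that $|\hat h-h_{f^k}(S)|\le\epsilon\,h_{f^k}(S)$.*

PROOF. The time bound follows from the cap in line 4. Define the ideal guesses
$$\beta^k=\sum_{j=0}^k2^{j-k}q^j,\qquad\text{so that}\qquad\beta^k=\beta^{k-1}/2+q^k.$$
We show that, with high probability, every executed stage $k$ satisfies
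$$|\hat q_u-q_u^k|\le\alpha\beta_u^{k-1}\quad\text{for all }u.\tag{4}$$

Suppose (4) held before stage $k$. By induction, the guess after stage $j<k$ differs from $\beta^j$ by at most $2j\alpha\beta^j$. So at stage $k$ the vector $b$ is within a factor 2 of $\beta:=\beta^{k-1}$. Note that $q^k_v\le q_v^{k-1}\le\beta_v$, and that $\beta_v\ge2^{1-k}\ge2^{-L}$. The choice of levels gives
$$2^{-\ell(v)}\le4\beta_v,\qquad 2^{\ell(v)}q^k_v\le2.$$
By Lemma 3 a run makes at most $4m$ steps in expectation. A batch is therefore stopped with probability at most $1/10$.

If $v\in A_i$, then $\beta_v\ge2^{-i-2}$. Hence, for some $0\le j<k$, the node $v$ lies in
$$B_j=\{a:q_a^j\ge\delta_j\},\qquad\delta_j=2^{k-j-i-3}/L.$$
For $j\ge1$, monotonicity and (3) give
$$\sigma_u^k(B_j)\le\sigma^j_u(B_j)\le8\Gamma L\,2^i\,2^{j-k}(q_u^{j-1}+2^{-L})\le16\Gamma L\,2^i\beta_u.$$
The last bound also holds for $j=0$: the set $B_0$ is empty unless $\delta_0\le1$, so $\sigma_u^k(B_0)\le1/\delta_0\le4L2^i\beta_u$. Corollary 2 now yields $\sigma^k_u(A_i)\le16\Gamma L^22^i\beta_u$.

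We have $\varphi(x)\le(L+1)y$ whenever $x\le\min\{1,y\}$ and $y\ge2^{-L}$. Lemma 4 therefore gives $\mathbb E[Z_u^2]=O(\Gamma L^4\beta_u^2)$. By Chebyshev's inequality, with probability at least $4/5$ a batch finishes and has error at most $\alpha\beta_u$ at $u$. Taking medians and a union bound proves (4).

Finally, let $C_k=\sum_u\beta_u^k$ and $h_k=h_{f^k}(S)$. Then $C_0=n$ and $C_k=C_{k-1}/2+h_k\ge1$. If $h_k\ge C_{k-1}/4$, then $\sum_u\hat q_u\ge C_{k-1}/8$ and line 6 accepts. Otherwise $C_k<\frac34C_{k-1}$. Since $(3/4)^Ln<1$, some stage accepts. At that stage $\hat h\ge C_{k-1}/32$, so
$$|\hat h-h_k|\le\alpha C_{k-1}\le\epsilon\hat h/2,$$
which implies the claim. □

## 4. GLUING CASCADES

It remains to construct glued schedules. We will prove bounds of the form
$$\sigma^k_u(A)\le CT\,(q_u^{k-1}+2^{-L})+2n\,2^{-\delta T/3}\tag{5}$$
for all integers $T\ge1$ and all sets $A$ on which $q^k_a\ge\delta$. Here $C\ge1$ and $0<\delta\le1$. Taking $T=\lceil3(L+\log_22n)/\delta\rceil$ turns (5) into (3) with $\Gamma=O(CL)$.

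### 4.1 Submodular rules

Suppose we take the final set of a cascade and use it as a seed set with fresh thresholds. The proof of the next lemma shows that a slightly stronger model already obtains a share of the resulting influence.

**LEMMA 6.** *Let $f$ be submodular, let $K\ge1$ be an integer, and let $\bar f$ be a model with $\bar f_v\ge f_v+f_v(1-f_v)/K$. Write $\bar q_u$ for the activation probabilities under $\bar f$. If $q_a\ge\delta$ on $A$, then for every integer $T\ge1$,*
$$\sigma_u(A)\le KT\,\bar q_u+n(1-\delta)^T.$$

PROOF. Let $R$ and $\bar R$ be the final sets from $S$ under $f$ and $\bar f$, with the same thresholds. Then $R\subseteq\bar R$. We first prove
$$\sigma_u(R)\le K\,\mathbb P[u\in\bar R\mid R].\tag{6}$$
Fix $R$. We may assume $u\notin R$. For $v\notin R$ and $X\subseteq V\setminus R$, put
$$c_v=f_v(R),\qquad g_v(X)=\frac{f_v(R\cup X)-c_v}{1-c_v}.$$
The rules $g_v$ are submodular, and hence subadditive.

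For a vector $p$, let $F(p)$ be the probability that $u$ is activated under $g$ when each $v\notin R$ is a seed independently with probability $p_v$. Equivalently, $F(p)$ is its activation probability in a threshold process with no seeds and with functions $g_v+p_v(1-g_v)$. To see this, declare $v$ a seed when its threshold is at most $p_v$, and rescale the threshold otherwise.

Since $g_v(X)+c_v(1-g_v(X))=f_v(R\cup X)$, we have $\sigma_u(R)=F(c)$.

Given $R$, the rescaled thresholds $(\theta_v-c_v)/(1-c_v)$ are independent and uniform. With these thresholds, $\bar R\setminus R$ is the final set of a process with functions
$$\frac{\bar f_v(R\cup X)-c_v}{1-c_v}\ \ge\ g_v(X)+\frac{f_v(R\cup X)}K(1-g_v(X))\ \ge\ g_v(X)+\frac{c_v}K(1-g_v(X)).$$
Thus $\mathbb P[u\in\bar R\mid R]\ge F(c/K)$.

Now draw seeds with probabilities $c$, and give each an independent uniform color from $K$ colors. Each color class is a seed set drawn with probabilities $c/K$. Corollary 2, applied to $g$, gives $F(c)\le KF(c/K)$. This proves (6).

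Let $R_1,\dots,R_T$ be independent copies of $R$. They fail to cover $A$ with probability at most $n(1-\delta)^T$. When they cover it, $\sigma_u(A)\le\sum_i\sigma_u(R_i)$ by Corollary 2. Taking expectations and using (6) completes the proof. □

**THEOREM 7.** *Let $f$ be a submodular model on any directed network, and let $\epsilon,\eta\in(0,1)$. In time $\tilde O(m/(\eta\epsilon^2))$ one can compute $\lambda\in[1,1+\eta]$ and $\hat h$ such that, with high probability,*
$$|\hat h-h_{f^{[\lambda]}}(S)|\le\epsilon\,h_{f^{[\lambda]}}(S).$$

PROOF. Let $K=\lceil4L/\eta\rceil$ and $f^k=f^{[\lambda_k]}$, where $\lambda_k=(1+2/K)^{L-k}\le e^{\eta/2}\le1+\eta$. Multiplying the odds of a probability $y$ by $1+2/K$ increases it by
$$\frac{2y(1-y)}{K+2y}\ge\frac{y(1-y)}K.$$
So Lemma 6 applies to $f^k$ and $f^{k-1}$, and gives (5) with $C=K$. Apply Proposition 5. □

To remove the perturbation, we bound the effect of changing the rules. Let $n_t=\mathbb E|S_t\setminus S_{t-1}|$, with $S_{-1}=\emptyset$. The *mean activation time* is $\sum_tt\,n_t/h_f(S)$.

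**LEMMA 8.** *If $f$ is submodular and $0<\lambda\le1$, then $h_{\lambda f}(S)\ge\sum_t\lambda^tn_t$.*

PROOF. We use the theorem of Mossel and Roch [13] that $B\mapsto h_g(B)$ is submodular for every submodular model $g$. We argue by induction on the number of nodes. The claim is trivial for an empty seed set.

Realize $\lambda f$ by running $f$ with each non-seed independently immune with probability $1-\lambda$. Condition on the set $P=S_1\setminus S$ of the process without immunity. Define a model $g$ on $V\setminus S$ by giving the nodes of $P$ the zero rule, and giving every other node the rule
$$g_v(X)=\frac{f_v(S\cup X)-f_v(S)}{1-f_v(S)}.$$
The process without immunity continues as $g$ from $P$, delayed by one step. The process with immunity continues as $\lambda g$ from the set $P'$ of non-immune members of $P$.

Each member of $P$ lies in $P'$ with probability $\lambda$. Summing marginal values in a fixed order and using submodularity gives $\mathbb E[h_{\lambda g}(P')\mid P]\ge\lambda h_{\lambda g}(P)$. Hence $h_{\lambda f}(S)\ge|S|+\lambda\,\mathbb E[h_{\lambda g}(P)]$, and the induction hypothesis finishes the proof. □

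**THEOREM 9.** *Let $f$ be a submodular model on any directed network, and let $\epsilon\in(0,1)$. With high probability, $h_f(S)$ can be estimated within a factor $1\pm\epsilon$*

*(a) in time $\tilde O(m\sqrt n/\epsilon^2)$;*

*(b) in time $\tilde O(mD/\epsilon^3)$, given an upper bound $D\ge1$ on the mean activation time.*

PROOF. (a) Let $K=\lceil L\sqrt n\rceil$ and $\bar f=f+f(1-f)/K$. Running $\bar f$ is equivalent to running $f$ with independent thresholds of density $1+(1-2x)/K$. The likelihood ratio against uniform thresholds is at most $e^{\xi/K}$, where $\xi=\sum_v(1-2\theta_v)$. Hoeffding's bounds give $\mathbb E[e^{2\xi/K}]\le e^{2n/K^2}$ and $\mathbb P[\xi>K]\le e^{-K^2/(2n)}$. By Cauchy–Schwarz and $L\ge3$,
$$\bar q_u\le e\,q_u+\mathbb E\big[e^{\xi/K}\mathbf 1[\xi>K]\big]\le e\,q_u+e^{1-L^2/4}\le e\,(q_u+2^{-L}).$$
By Lemma 6, the constant schedule $f^k=f$ satisfies (5) with $C=eK$. Apply Proposition 5.

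(b) Let $K=\lceil LD/\epsilon\rceil$ and $f^k=(1+1/K)^{-k}f$. Lemma 6 gives (5) with $C=K$. Every multiplier is at least $1-\epsilon/D$. So Lemma 8 and the inequality $\lambda^t\ge1-t(1-\lambda)$ give
$$(1-\epsilon)h_f(S)\le h_{f^k}(S)\le h_f(S).$$
Apply Proposition 5, and replace $\epsilon$ by $\epsilon/2$. □

### 4.2 Models that glue without perturbation

**LEMMA 10.** *Suppose that (a) all rules are non-reinforcing, or (b) all rules are triggering, or (c) all rules are subadditive and $G$ is acyclic. If $q_a\ge\delta$ on $A$, then for every integer $T\ge1$,*
$$\sigma_u(A)\le Tq_u+2n\,2^{-\delta T/3}.$$

PROOF. (a) Condition on $R=R_\theta(S)$. For $v\notin R$, put $c_v=f_v(R)$ and $\theta'_v=(\theta_v-c_v)/(1-c_v)$. For $v\in R$, draw $\theta'_v$ afresh. Then $\theta'$ is a vector of independent uniform thresholds. Let $R'=R_{\theta'}(A\setminus R)$. For $v\notin R\cup R'$,
$$\theta_v>c_v+(1-c_v)f_v(R')\ge f_v(R\cup R').$$
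So $R\cup R'$ is closed for $\theta$ and contains $A$. It follows that
$$\sigma_u(A)\le q_u+\mathbb E[\sigma_u(A\setminus R)].$$
This holds for every set $A$. Applying it $T$ times, with independent copies of $R$, gives $\sigma_u(A)\le Tq_u+n(1-\delta)^T$.

(b) Draw the sets $\mathcal T_v$ independently, and call an edge $(x,v)$ live if $x\in\mathcal T_v$. The final set of a cascade has the law of the set reachable from its seeds along live edges [8].

Search backward from $u$, revealing one triggering set per step in breadth-first order. Let $U_t$ be the set of nodes whose triggering sets have been revealed after $t$ steps, and let $\mathcal F_t$ be the information revealed. The final set $U$ consists of the nodes with a live path to $u$. The martingale $M_t=\mathbb P[U\cap S\ne\emptyset\mid\mathcal F_t]$ starts at $q_u$. It therefore exceeds $1/T$ at some time with probability at most $Tq_u$.

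Fix $a\in A$. Let $w_t$ be the probability, given $\mathcal F_t$, of a live path from $S$ to $a$ with no node in $U_t$. Such a path involves only unrevealed sets, so $w_t$ is a fixed nonincreasing function of the set $U_t$. We have $w_0\ge\delta$, and $w_\infty=0$ if $a\in U$. A live path from $S$ that meets $U$ implies $U\cap S\ne\emptyset$, and so
$$\mathbb E[w_t-w_\infty\mid\mathcal F_t]\le M_t.$$
Since $\mathcal F_t$ determines $U_{t+1}$, it also follows that $w_t-w_{t+1}\le M_t$.

Let $t_j$ be the first time at which $w_t\le w_0-3j/T$. Let $F_j$ be the event that $t_j$ is finite and $M_t\le1/T$ for all $t\le t_j$. On $F_j$ we have $w_{t_j}\ge w_0-(3j+1)/T$, so $F_{j+1}$ requires a further drop of at least $2/T$. By Markov's inequality this has conditional probability at most $1/2$. Thus $\mathbb P[F_j]\le2^{-j}$.

If $a\in U$ and $M_t$ never exceeds $1/T$, then $F_{\lfloor\delta T/3\rfloor}$ occurs. Since $\sigma_u(A)=\mathbb P[U\cap A\ne\emptyset]$, a union bound over $a$ proves the claim.

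(c) We use dependent rounding [19]. For any $y\in[0,1]^T$ there are random bits $\chi_i$ with means $y_i$, whose sum is always the floor or the ceiling of $\sum_iy_i$, and which satisfy
$$\mathbb E\prod_{i\in I}(1-\chi_i)\le\prod_{i\in I}(1-y_i)\quad\text{for all }I.\tag{7}$$

Build cascades $R_1,\dots,R_T$ from $S$ and a cascade $W$ from $A$, deciding the nodes in topological order. Write $U=\bigcup_iR_i$. At a node $v\notin S$, round the values $y_i=f_v(R_i)$ to decide which $R_i$ receive $v$. Each $R_i$ then has the correct law, and $v$ enters $U$ with probability $\min\{1,\sum_iy_i\}\ge f_v(U)$.

A node $v\notin A$ must enter $W$ with probability $f_v(W)$. As long as $W\subseteq U$, we can couple the decisions so that such a node enters $W$ only if it enters $U$. Thus $A\subseteq U$ implies $W\subseteq U$, and
$$\sigma_u(A)\le Tq_u+\mathbb P[A\not\subseteq U].$$

Fix $a\in A$. Let $\phi_i$ be the probability that $a$ would be missed if the decisions made so far for $R_i$ were completed as an ordinary cascade. By monotonicity, deciding $v$ changes $\phi_i$ from $s_i+t_i(1-y_i)$ to $s_i+t_i(1-\chi_i)$ for some $s_i,t_i\ge0$. Expanding the product and applying (7) shows that $\prod_i\phi_i$ is a supermartingale. Hence $\mathbb P[a\notin U]\le(1-\delta)^T$, and a union bound finishes the proof. □

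In each case the constant schedule satisfies (5) with $C=1$. Proposition 5 gives the following.

**THEOREM 11.** *Let $\epsilon\in(0,1)$. Under any one of the three hypotheses of Lemma 10, $h_f(S)$ can be estimated within a factor $1\pm\epsilon$, with high probability, in time $\tilde O(m/\epsilon^2)$.*

We do not know whether Lemma 10 extends, with a polylogarithmic loss, to all submodular rules on networks with cycles. Such an extension would remove the perturbation from Theorem 7.

## 5. THE COMPLEXITY OF COMPLEX CONTAGION

We now show that synergy between neighbors rules out near-linear time. Call an algorithm a *weak estimator* for a class of instances if, on each of them, with probability at least $2/3$ its output lies in
$$\Big[\tfrac12h_f(S),\ \tfrac32h_{f^{[1+\eta]}}(S)\Big],\qquad\eta=1/\log_2n.$$
Theorem 7 provides a weak estimator for submodular models that makes $\tilde O(m)$ queries.

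Each proof compares a *null* model with a random *planted* model on the same graph, chosen so that their intervals of acceptable outputs are disjoint. An algorithm behaves identically on the two until it makes a query on which they differ. So a weak estimator, run on the null model, must make such a query with probability at least $1/3$. Throughout, $k=2^r$ is large and there is a single seed.

**THEOREM 12.** *For arbitrary monotone rules, a weak estimator needs $\tilde\Omega(m^2)$ queries, even on acyclic networks of depth four with $m=\tilde O(n)$. This holds even if a query may name an arbitrary set.*

PROOF. The seed activates each of $d=2r^3$ hubs with probability $1/2$. All hubs feed each of $k$ gates. Any active gate activates a trigger node, which activates $k$ leaves. In the null model, a gate's rule is 1 on sets of at least $(\frac12+\frac1r)d$ hubs, and 0 otherwise.

For the planted model, choose a uniformly random gate and a uniformly random set $H$ of $j=\lfloor\log_2(k/r^4)\rfloor$ hubs. That gate's rule is also 1 on supersets of $H$.

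After the odds are changed, a hub is active with probability at most $\frac12+\frac1{2r}$. By Hoeffding's inequality the null gates fire with probability at most $1/k$, so the null influence is $O(r^3)$. The planted influence is at least $k2^{-j}\ge r^4$. The intervals are therefore disjoint.

A query separates the models only if it is addressed to the chosen gate and names a superset of $H$ with fewer than $(\frac12+\frac1r)d$ elements. For a fixed query this has probability at most
$$\frac1k\Big(\frac12+\frac1r\Big)^j\le\frac{e^2}{k2^j}.$$
So $\Omega(k^2/r^4)$ queries are needed, while $n=\Theta(k)$ and $m=\Theta(kr^3)$. □

Thus the quadratic cost of direct simulation is optimal, up to logarithmic factors, for arbitrary rules. A polynomial loss appears even with the slightest synergy.

**THEOREM 13.** *Fix any rule $\rho$ that is not subadditive. On acyclic networks in which each rule is submodular or a copy of $\rho$, a weak estimator needs $\tilde\Omega(m^{3/2})$ queries in the model of Section 2, even when $m=O(n)$. The hidden constants depend on $\rho$.*

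PROOF. *An amplifier.* By monotonicity there are disjoint sets $X,Y$ with
$$\gamma:=\rho(X\cup Y)-\rho(X)-\rho(Y)>0.$$
Put $a=\rho(X)+\rho(Y)$. Fix constants $\frac34<x_-<x_*<x_+<\frac34+\frac1{36}$.

The amplifier is a sequence of layers of $w$ nodes, with $w$ separate *units* between consecutive layers. A unit has two nodes with rule $Z\mapsto|Z|/w$ on the preceding layer. Through deterministic copy nodes, these two switch on the inputs $X$ and $Y$, respectively, of an output node with rule $\rho$. The other inputs of that node are never active. If a fraction $x$ of the layer is active, the units fire independently with probability $ax+\gamma x^2$.

Each node of the next layer has the submodular rule
$$Z\mapsto\min\Big\{1,\frac{|Z|}{w(a+\gamma x_*)}\Big\}$$
on the unit outputs. Let $\psi(x)=x(a+\gamma x)/(a+\gamma x_*)$. For some constant $c>0$, we have $\psi(x)\le(1-2c)x$ on $[0,x_-]$ and $\min\{1,\psi(x)\}\ge x_++c$ on $[x_+,1]$. Changing the odds raises these probabilities by a factor $1+O(1/r)$ at most.

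Take $w$ to be a large constant multiple of $r$. By Hoeffding's inequality, an active fraction in $[0,x_-]$ or in $[x_+,1]$ stays in that interval at the next layer, except with probability $k^{-6}$. In the lower interval, its conditional expectation also shrinks by a factor $1-c$ per layer. With a large constant multiple of $r$ layers, we obtain two guarantees, with or without the change of odds:

- If the first-layer nodes are independently active with probability at most $\frac34+O(1/r)$, the last layer contains an active node with probability at most $k^{-4}$.
- If that probability is at least $\frac34+\frac1{36}$, the last layer contains an active node with probability at least $1/2$.

The amplifier has $O(r^2)$ nodes and $O(r^3)$ edges.

*A hidden submodular rule.* Take $k$ hubs. The nonzero words of the Hadamard code give $k-1$ sets of hubs, each of size $k/2$, at pairwise Hamming distance $k/2$. For such a codeword $B$ and a set $Z$ of hubs, put $x=2|Z\cap B|/k$ and $y=2|Z\setminus B|/k$. Define
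$$F_0(Z)=(x+y)-\tfrac14(x+y)^2,\qquad F_B(Z)=F_0(Z)+\tfrac14\max\{0,\,x-y-\tfrac23\}^2.$$
The function $F_0$ depends only on $|Z|$. For both functions, each partial derivative is nonincreasing in both $x$ and $y$, and vanishes at $(1,1)$. So both are monotone submodular rules with values in $[0,1]$.

On every codeword $F_0$ equals $\frac34$, while $F_B(B)=\frac34+\frac1{36}$. The two rules differ only on the ball $\{Z:|Z\triangle B|<k/6\}$.

*The network.* There is one selector node per codeword. The seed activates each selector with probability $p=1/(k^2r)$, and a selector activates the hubs of its codeword. There are $k$ amplifiers, whose first-layer nodes read all the hubs. Any active node in a last layer activates a trigger, which activates $k^2r^3$ leaves. There are $O(kr^2)$ non-leaf nodes, and both $n$ and $m$ are $\Theta(k^2r^3)$.

In the null model, all first-layer nodes use $F_0$. In the planted model, those of one uniformly random amplifier use $F_B$, for a uniformly random codeword $B$.

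Separating the cases of zero, one, and several active selectors, the null influence with changed odds is at most
$$1+O(kp)\cdot O(kr^2)+k^2r^3\cdot O\big(k^{-3}+(kp)^2\big)=O(r).$$
In the planted model, the selector of $B$ is the only active selector with probability at least $p/2$. So the planted influence is at least $k^2r^3p/4=r^2/4$, and the intervals are disjoint.

The balls are at distance more than $k/6$ from one another and from the empty set. Hence $Q$ queries visit at most $6Q/k$ pairs of an amplifier and a ball. The planted pair is uniform among $k(k-1)$ possibilities. It follows that $Q=\Omega(k^3)=\tilde\Omega(m^{3/2})$. □

Combining Theorems 11 and 13 gives a dichotomy.

**COROLLARY 14.** *Let $\mathcal R$ be a family of rules that contains all submodular rules, and consider acyclic networks with rules from $\mathcal R$, in the query model of Section 2. If every rule in $\mathcal R$ is subadditive, influence can be estimated within a factor $1\pm\frac12$ in time $\tilde O(m)$. Otherwise this requires $\tilde\Omega(m^{3/2})$ queries.*

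## 6. REFERENCES

[1] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. *Comm. Math. Phys.*, 92, 1983.

[2] A. Blanc-Renaudie. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.

[3] C. Borgs, M. Brautbar, J. T. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[4] D. Centola and M. Macy. Complex contagions and the weakness of long ties. *American Journal of Sociology*, 113(3), 2007.

[5] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 29(5), 2000.

[6] T. Dean and P. Dupuis. The design and analysis of a generalized RESTART/DPR algorithm for rare event simulation. *Ann. Oper. Res.*, 189, 2011.

[7] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

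[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[9] D. Kempe, J. Kleinberg, and É. Tardos. Influential nodes in a diffusion model for social networks. In *ICALP*, 2005.

[10] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[11] B. Lucier, J. Oren, and Y. Singer. Influence at scale: Distributed computation of complex contagion in networks. In *KDD*, 2015.

[12] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[13] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM J. Comput.*, 39(6), 2010.

[14] H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794, 2017.

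[15] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[16] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

[17] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[18] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[19] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

[20] M. Villén-Altamirano and J. Villén-Altamirano. RESTART: A method for accelerating rare event simulations. In *13th International Teletraffic Congress*, 1991.

[21] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
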